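\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\est}{\hat{\bm{\theta}}}
\newcommand{\ML}{\mathrm{ML}}
\newcommand{\EB}{\mathrm{EB}}
\newcommand{\TR}{\mathrm{R}}
\newcommand{\Bayes}{\mathrm{Bayes}}
\newcommand{\Biased}{\mathrm{Biased}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\XMSE}{XMSE}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{Bayes and Biased Estimators Matching the Empirical-Bayes-Based Regularized Estimator: A Short Proof by Affine Comparison}
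\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ridge regression tuned by empirical Bayes is a basic tool of regularized system identification. Ju, Wahlberg and Hjalmarsson found generalized Bayes estimators and closed-form biased estimators that need no tuning and yet have the same excess mean squared error (MSE). Their proof rests on a separate high-order theory of hyper-parameter estimation. This paper gives a short, self-contained proof. Near the true parameter, each of the three estimators equals the maximum likelihood estimator plus an explicit correction and a negligible error. It can therefore be replaced by an affine estimator, whose MSE is known exactly. The hyper-parameter estimator is never differentiated, and no regularity is assumed of it. The proof covers every member of the two families that is well defined and has finite MSE, and all other members once their poles are truncated.
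\end{abstract}

\section{Introduction}\label{sec:intro}

Regularized system identification reduces the variance of the maximum likelihood (ML) estimator at the price of some bias \cite{PCCDL22}. The amount of regularization is commonly chosen by the empirical Bayes (EB) method. For $N$ samples, the effect on the mean squared error (MSE) is of order $N^{-2}$, and its coefficient is called the excess MSE (XMSE) \cite{JWH25a}.

For ridge regression, Ju, Wahlberg and Hjalmarsson \cite[Theorems 1, 3 and 4]{JWH25b} showed that two explicit families of estimators, one generalized Bayes and one in closed form, have the XMSE of the EB-based regularized estimator. Their proof imports the XMSE formulas of \cite[Theorem 2 and Corollaries 2.1--2.4]{JWH25a}. These come from a four-term decomposition of the MSE difference and require the limits of the hyper-parameter estimator and of its derivative with respect to the data. The proof then solves an Euler equation, and it treats the biased estimators by a further decomposition. More recently, Ju et al.\ \cite[Theorem 2]{JWHWH26} showed in a much more general setting that the upper envelope of the EB weighting functions gives a matching Bayes estimator. Their argument avoids the Euler equation but still builds on \cite{JWH25a}. For ridge regression it yields one member of the Bayes family, the member $C_1=0$ below. Chen and Zheng \cite{CZ26} observed, again using \cite{JWH25a}, that an explicit plug-in value of the hyper-parameter gives the same XMSE as the EB value.

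Several ideas used here are classical. The link between EB and James--Stein shrinkage is developed in \cite{EM73}. The expression $\|\bh\|^2+2\Div\bh$ for a risk difference is Stein's \cite{Stein81}, and asymptotic versions appear in \cite{Brown79,GS81,Hartigan10}. We localize the posterior as in Laplace's method, and we use the gradient formula for a Gaussian posterior mean \cite{Brown71,Stein81}.

Our aim is to prove the result of \cite{JWH25b}, for both families, without the theory of \cite{JWH25a}. The contributions are as follows.
\begin{enumerate}
\item One comparison with an affine estimator replaces the three separate XMSE formulas. It uses only the values of an estimator, so the estimator need not even be continuous.
\item The EB hyper-parameter is located by the sign of one scalar derivative. This removes both assumptions made on it in \cite{JWH25b}, and its contribution to the XMSE needs no separate calculation.
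\item All remainders are bounded in mean square, including those due to the poles of the two families. We also identify the members for which the statement in \cite{JWH25b} cannot hold unless these poles are removed.
\end{enumerate}

Section~\ref{sec:prelim} defines the estimators and states the assumptions. Section~\ref{sec:affine} presents the comparison and applies it to the regularized estimator. Section~\ref{sec:main} treats the two families and states the main theorem, and Section~\ref{sec:conclusion} concludes. Appendix~A contains the proofs, and Appendix~B examines the poles.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\bI$ for an identity matrix, $\Tr$ for the trace and $\Div$ for the divergence. All functions are measurable, and asymptotic statements refer to sufficiently large $N$. Constants in $O(\cdot)$ depend neither on $N$ nor on the variables $\bx,\bt,\eta$ in their stated ranges. A sequence is \emph{polynomially bounded} if it is $O(N^K)$ for some $K$.

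\section{Preliminaries and Problem Statement}\label{sec:prelim}

The data follow the model
\[
\bm{Y}=\bPhi\bt_0+\bm{E},\qquad \bm{E}\sim\mathcal{N}(\bm{0},\sigma^2\bI),
\]
where $\bPhi\in\R^{N\times n}$ is deterministic of rank $n$, the order $n\geq1$ is fixed, and $\sigma^2>0$ is known. For an estimator $\est$ of $\bt_0$, put $\MSE(\est)=\E\|\est-\bt_0\|^2$ and
\[
\XMSE(\est)=\lim_{N\to\infty}N^2[\MSE(\est)-\MSE(\est^{\ML})].
\]

\subsection{The ML and EB-based regularized estimators}

We abbreviate the ML estimator and its covariance matrix as
\[
\bX=\est^{\ML}=(\bPhi^\top\bPhi)^{-1}\bPhi^\top\bm{Y},\quad
\bS=\sigma^2(\bPhi^\top\bPhi)^{-1}.
\]
Thus $\bX\sim\mathcal{N}(\bt_0,\bS)$ and $\MSE(\bX)=\Tr\bS$. As a function of $\bt$, the likelihood is proportional to $\varphi(\bt-\bX)$, where $\varphi$ is the density of $\mathcal{N}(\bm{0},\bS)$. Every estimator below is a function of $\bX$, and $\est(\bx)$ denotes its value at $\bX=\bx$.

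The ridge estimator $[\bPhi^\top\bPhi+(\sigma^2/\eta)\bI]^{-1}\bPhi^\top\bm{Y}$ can be written as
\begin{equation}\label{eq:ridge}
\eta(\eta\bI+\bS)^{-1}\bx=\bx-\bS(\eta\bI+\bS)^{-1}\bx .
\end{equation}
Under the weighting $\bt\sim\mathcal{N}(\bm{0},\eta\bI)$, the marginal law of $\bX$ is $\mathcal{N}(\bm{0},\eta\bI+\bS)$. Up to terms free of $\eta$, the EB cost is therefore
\[
\mathscr{F}(\eta)=\bx^\top(\eta\bI+\bS)^{-1}\bx+\log\det(\eta\bI+\bS).
\]
Let $\hat\eta_{\EB}$ be any minimizer over $\eta>0$, and put $\hat\eta_{\EB}=0$ if there is none. The EB-based regularized estimator $\est^{\TR}$ is \eqref{eq:ridge} with $\eta=\hat\eta_{\EB}$.

\subsection{Problem statement}

For $C_1,C_2\in\R$, the weighting function of \cite{JWH25b} is
\begin{equation}\label{eq:pi}
\pi(\bt)=\|\bt\|^{2-n}(C_1\|\bt\|+C_2\|\bt\|^{-1})^2 .
\end{equation}
With $t=\|\bx\|^2$, we have $\pi(\bx)=t^{-n/2}(C_1t+C_2)^2$, so $\bg=\nabla\log\pi$ is
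\begin{equation}\label{eq:g}
\bg(\bx)=\Big(k(t)-\frac nt\Big)\bx,\qquad k(t)=\frac{4C_1}{C_1t+C_2}.
\end{equation}
The bias term of \cite[Theorem 3]{JWH25b} is $\bm{b}_N=N\bS\bg$, because $2+2(C_1t-C_2)/(C_1t+C_2)=tk(t)$. Hence the two families are
\begin{align}
\est^{\Bayes}(\bx)&=\frac{\int\bt\,\varphi(\bt-\bx)\pi_N(\bt)\,d\bt}{\int\varphi(\bt-\bx)\pi_N(\bt)\,d\bt},\label{eq:bayes}\\
\est^{\Biased}(\bx)&=\bx+\bS\bg_N(\bx),\label{eq:biased}
\end{align}
with $\pi_N=\pi$ and $\bg_N=\bg$. The subscript $N$ allows us to treat truncated versions at the same time.

\begin{assumption}\label{as:model}
We have $\bPhi^\top\bPhi/N\to\sigma_u^2\bI$ with $\sigma_u^2>0$; that is, $N\bS\to s\bI$ with $s=\sigma^2/\sigma_u^2$. Moreover, $\bt_0\neq\bm{0}$ and $\pi(\bt_0)\neq0$.
\end{assumption}

The last two conditions are implicit in \cite{JWH25b}, whose XMSE formulas divide by $\|\bt_0\|$ and $\pi(\bt_0)$.

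\begin{assumption}\label{as:poles}
For large $N$, the functions $\pi_N\geq0$ and $\bg_N$ agree with $\pi$ and $\bg$ on a fixed neighborhood of $\bt_0$. The integrals
\[
\int e^{-\|\bt\|}\pi_N(\bt)\,d\bt,\qquad
\int e^{-\|\bx\|}\|\bg_N(\bx)\|^{5/2}\,d\bx
\]
are polynomially bounded.
\end{assumption}

\begin{remark}\label{rem:poles}
Assumption~\ref{as:poles} excludes no valid case of the original statement. By Lemma~\ref{lem:poles}, it allows $\pi_N=\pi$ whenever the posterior exists, and $\bg_N=\bg$ whenever the resulting MSE is finite. In the remaining cases the unmodified formulas have no finite XMSE, so some modification is necessary. (The shift suggested in \cite[Remark 1]{JWH25b} only moves the pole.) The truncations
\begin{equation}\label{eq:trunc}
\pi_N=\min(\pi,N),\qquad \bg_N=\bg\,\mathbf{1}\{\|\bg\|\leq N\}
\end{equation}
do not involve $\bt_0$, and they satisfy Assumption~\ref{as:poles} whenever Assumption~\ref{as:model} holds.
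\end{remark}

The problem is to show that $\est^{\TR}$, $\est^{\Bayes}$ and $\est^{\Biased}$ have the same XMSE. Assumptions~\ref{as:model}--\ref{as:poles} are in force in Sections~\ref{sec:affine}--\ref{sec:main} and Appendix~A. Let $B_r$ be the closed ball of radius $r$ about $\bt_0$. Fix $\rho>0$ so small that $\bm{0}\notin B_{9\rho}$ and that $\pi_N=\pi>0$ and $\bg_N=\bg$ on $B_{9\rho}$ for large $N$.

\section{XMSE of the EB-based Regularized Estimator by Affine Comparison}\label{sec:affine}

Let $\bh$ be a vector field, independent of $N$ and smooth near $B_\rho$. We say that $\est$ \emph{has correction} $\bh$ if
\begin{itemize}
\item[(a)] $\est(\bx)=\bx+\bS\bh(\bx)+O(N^{-2})$ for $\bx\in B_\rho$;
\item[(b)] $\E\|\est(\bX)\|^{5/2}$ is polynomially bounded.
\end{itemize}
Condition (b) only serves to discard the rare event $\bX\notin B_\rho$. Any exponent above $2$ would do this, and an exponent below $3$ admits the untruncated estimator \eqref{eq:biased} for $n=3$.

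\begin{lemma}\label{lem:affine}
If $\est$ has correction $\bh$, then
\[
\XMSE(\est)=s^2\big[\|\bh(\bt_0)\|^2+2\Div\bh(\bt_0)\big].
\]
\end{lemma}

It thus suffices to find the correction of each estimator. For the regularized estimator it is of James--Stein type.

\begin{lemma}\label{lem:eb}
For $\bx\in B_\rho$ we have $\hat\eta_{\EB}=\|\bx\|^2/n+O(N^{-1})$. The estimator $\est^{\TR}$ has correction $-n\bx/\|\bx\|^2$.
\end{lemma}

This is the field \eqref{eq:g} with $k=0$, so its XMSE will come from the same calculation as that of the two families.

\section{Bayes and Biased Estimators with Matching XMSE}\label{sec:main}

\begin{lemma}\label{lem:families}
Both $\est^{\Bayes}$ and $\est^{\Biased}$ have correction $\bg$.
\end{lemma}

The quantity $\|\bg\|^2+2\Div\bg$ turns out not to depend on $C_1$ and $C_2$. This gives Theorems 1, 3 and 4 of \cite{JWH25b}, together with the value in its Lemma~1.

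\begin{theorem}\label{thm:main}
Let $n\geq1$ and $C_1,C_2\in\R$. Under Assumptions~\ref{as:model}--\ref{as:poles},
\begin{align*}
\XMSE(\est^{\Bayes})&=\XMSE(\est^{\Biased})\\
&=\XMSE(\est^{\TR})=\frac{(4n-n^2)\,\sigma^4}{\sigma_u^4\,\|\bt_0\|^2}.
\end{align*}
\end{theorem}

\begin{remark}
In \cite{JWH25b} it is also assumed that $\hat\eta_{\EB}$ is a stationary point of the EB cost and that its value at $\bx=\bt_0$ converges. Theorem~\ref{thm:main} needs neither assumption. As in \cite{JWH25b}, the convergence of $\bPhi^\top\bPhi/N$ may be arbitrarily slow, since (a) is stated with the exact covariance matrix $\bS$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The regularized, Bayes and biased estimators of \cite{JWH25b} all have a correction of the form $(k(t)-n/t)\bx$ with $k^2+4k'=0$, and this is why their XMSEs agree. An error $O(N^{-2})$ in the values of an estimator does not affect its XMSE. The optimization defining the EB estimator and the integral defining the Bayes estimator can therefore each be handled by an elementary estimate.

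\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

By Assumption~\ref{as:model}, all eigenvalues of $\bS$ are $(s+o(1))/N$. Hence $\bm{e}=\bX-\bt_0\sim\mathcal{N}(\bm{0},\bS)$ satisfies $\E\|\bm{e}\|^{2j}=O(N^{-j})$ for each fixed $j\geq1$, and $\Pr(\bX\notin B_\rho)$ is exponentially small in $N$.

\subsection*{A.1\quad Proof of Lemma~\ref{lem:affine}}

Let $\bh_0$ and $\bJ$ be the value and the Jacobian matrix of $\bh$ at $\bt_0$. The affine estimator $\bm{L}=\bX+\bS(\bh_0+\bJ\bm{e})$, which serves only for comparison, has error $\bS\bh_0+(\bI+\bS\bJ)\bm{e}$. Therefore
\begin{align*}
\MSE(\bm{L})&=\|\bS\bh_0\|^2+\Tr[(\bI+\bS\bJ)\bS(\bI+\bS\bJ)^\top]\\
&=\Tr\bS+\frac{s^2}{N^2}\big(\|\bh_0\|^2+2\Tr\bJ\big)+o(N^{-2}),
\end{align*}
so $\bm{L}$ has the asserted XMSE.

Put $\bm{D}=\est-\bm{L}$. If $\bX\in B_\rho$, then (a) and Taylor's formula for $\bh$ give $\bm{D}=O(N^{-2}+N^{-1}\|\bm{e}\|^2)$. By H\"older's inequality, the event $\bX\notin B_\rho$ contributes at most
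\[
(\E\|\bm{D}\|^{5/2})^{4/5}\Pr(\bX\notin B_\rho)^{1/5}
\]
to $\E\|\bm{D}\|^2$, and this is exponentially small by (b). Thus $\E\|\bm{D}\|^2=O(N^{-4})$. Since $\MSE(\bm{L})=O(N^{-1})$, the Cauchy--Schwarz inequality gives
\begin{align*}
\MSE(\est)-\MSE(\bm{L})&=2\E[(\bm{L}-\bt_0)^\top\bm{D}]+\E\|\bm{D}\|^2\\
&=O(N^{-5/2}).
\end{align*}
Hence $\est$ and $\bm{L}$ have the same XMSE. \hfill$\square$

\subsection*{A.2\quad Proof of Lemma~\ref{lem:eb}}

For $\eta\geq0$, the intermediate value theorem gives
\begin{align*}
\mathscr{F}'(\eta)&=\Tr[(\eta\bI+\bS)^{-1}]-\|(\eta\bI+\bS)^{-1}\bx\|^2\\
&=\frac{n}{\eta+a}-\frac{\|\bx\|^2}{(\eta+b)^2},
\end{align*}
where $a$ and $b$ may depend on $\eta$ and $\bx$ but lie between the extreme eigenvalues of $\bS$. Both are of exact order $N^{-1}$, so uniformly in $\eta\geq0$,
\[
\frac{(\eta+b)^2}{\eta+a}=\eta+2b-a+\frac{(b-a)^2}{\eta+a}=\eta+O(N^{-1}).
\]
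Thus $\mathscr{F}'(\eta)$ has the sign of $\eta-\|\bx\|^2/n+O(N^{-1})$. On $B_\rho$, the norm $\|\bx\|$ is bounded away from zero. So a minimizer over $\eta>0$ exists, and every minimizer equals $\|\bx\|^2/n+O(N^{-1})$.

It follows that $(\hat\eta_{\EB}\bI+\bS)^{-1}=(n/\|\bx\|^2)\bI+O(N^{-1})$, and the right side of \eqref{eq:ridge} gives (a). The left side shows that $\|\est^{\TR}(\bx)\|\leq\|\bx\|$ for all $\bx$, which gives (b). \hfill$\square$

\subsection*{A.3\quad Proof of Lemma~\ref{lem:families}}

For $\est^{\Biased}$, condition (a) holds with no error. Condition (b) follows from Assumption~\ref{as:poles}, because the density of $\bX$ is $O(N^{n/2}e^{-\|\bx\|})$ on $\R^n$.

For $\est^{\Bayes}$, both conditions come from one tail bound. Assumption~\ref{as:poles} ensures that the posterior density $p(\bt|\bx)\propto\varphi(\bt-\bx)\pi_N(\bt)$ and its mean exist. For any $\bx\in\R^n$, put $r=\rho+\|\bx-\bt_0\|$ and $v=\|\bt-\bt_0\|$. If $v\geq4r$ and $\bt'\in B_\rho$, then $\|\bt-\bx\|\geq3v/4$ and $\|\bt'-\bx\|\leq v/4$. Hence
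\[
\log\frac{\varphi(\bt-\bx)}{\varphi(\bt'-\bx)}
\leq-\frac{Nv^2}{2s}\Big(\frac9{16}-\frac1{16}+o(1)\Big)\leq-\frac{Nv^2}{5s},
\]
where $o(1)$ depends only on $\bS$. Keeping only $B_\rho$ in the normalizing integral, we obtain
\[
p(\bt|\bx)\leq e^{-Nv^2/(5s)}\,\pi_N(\bt)\Big/\int_{B_\rho}\pi
\qquad(v\geq4r).
\]
For large $N$ and all $v\geq4\rho$, we have $(1+v)e^{-Nv^2/(5s)}\leq e^{-N\rho^2/s}e^{-\|\bt\|}$. Assumption~\ref{as:poles} now yields, uniformly in $\bx\in\R^n$,
\begin{equation}\label{eq:tail}
\int_{v\geq4r}(1+v)\,p(\bt|\bx)\,d\bt=O(N^{-2}).
\end{equation}
In particular, $\|\est^{\Bayes}(\bx)-\bt_0\|\leq4r+O(N^{-2})$, which gives (b).

Now let $\bx\in B_\rho$, so that $4r\leq8\rho$. By \eqref{eq:tail}, conditioning the posterior on $B_{8\rho}$ changes its mean by $O(N^{-2})$. Take a fixed smooth, compactly supported $f\geq0$ that equals $\pi$ on $B_{8\rho}$. The bound \eqref{eq:tail} also holds for the weighting function $f$, and the two conditioned posteriors coincide. So in proving (a) we may replace $\pi_N$ by $f$. Gaussian integration by parts shows that the posterior mean for $f$ is
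\[
\bx+\frac{\E[\bm{e}f(\bx+\bm{e})]}{\E f(\bx+\bm{e})}
=\bx+\bS\,\frac{\E\nabla f(\bx+\bm{e})}{\E f(\bx+\bm{e})},
\]
with $\bx$ held fixed. By Taylor's formula and $\E\bm{e}=\bm{0}$, the last numerator and denominator are $\nabla\pi(\bx)+O(N^{-1})$ and $\pi(\bx)+O(N^{-1})$. Since $\pi$ is bounded away from zero on $B_\rho$, their ratio is $\bg(\bx)+O(N^{-1})$. This gives (a). \hfill$\square$

\subsection*{A.4\quad Proof of Theorem~\ref{thm:main}}

By Lemmas~\ref{lem:eb}--\ref{lem:families}, each of the three estimators has a correction $\bh(\bx)=(k(t)-n/t)\bx$, where $t=\|\bx\|^2$ and either $k=0$ or $k=4C_1/(C_1t+C_2)$. In both cases $k^2+4k'=0$. Therefore
\begin{align*}
\|\bh\|^2+2\Div\bh
&=t\Big(k-\frac nt\Big)^2+2n\Big(k-\frac nt\Big)\\
&\quad+4t\Big(k'+\frac n{t^2}\Big)\\
&=\frac{4n-n^2}{t}+t(k^2+4k')=\frac{4n-n^2}{t}.
\end{align*}
Lemma~\ref{lem:affine}, with $s=\sigma^2/\sigma_u^2$, completes the proof. \hfill$\square$

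\section*{Appendix B}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{B.\arabic{lemma}}

The following lemma justifies Remark~\ref{rem:poles}. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:poles}
Let $(C_1,C_2)\neq(0,0)$.
\begin{enumerate}
\item If $C_2=0$, then $\pi_N=\pi$ meets Assumption~\ref{as:poles}. Otherwise this choice makes the denominator of \eqref{eq:bayes} infinite for all $\bx$ and $N$.
\item If $n\geq3$ and $C_1C_2\geq0$, then $\bg_N=\bg$ meets Assumption~\ref{as:poles}. Otherwise this choice gives $\MSE(\est^{\Biased})=\infty$ for all $N$.
\end{enumerate}
\end{lemma}

\emph{Proof.} 1) If $C_2=0$, then $\pi=C_1^2\|\bt\|^{4-n}$ is locally integrable and grows at most polynomially. If $C_2\neq0$, then $\pi\sim C_2^2\|\bt\|^{-n}$ at the origin, which is not integrable.

2) If $C_1C_2\geq0$, then $0\leq tk(t)\leq4$, so $\|\bg(\bx)\|\leq(n+4)/\|\bx\|$. For $n\geq3$, the function $e^{-\|\bx\|}\|\bx\|^{-5/2}$ is integrable. If $C_1C_2<0$, then $\bg$ has a simple pole along the sphere $t=-C_2/C_1$. If $n\leq2$, then $\|\bx\|\,\|\bg(\bx)\|$ tends to a nonzero limit, $n$ or $4-n$, at the origin. In these last two cases $\|\bg\|^2$ is not locally integrable. Since $\bS$ is invertible and $\bX$ has a positive continuous density, the MSE is infinite. \hfill$\square$

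\end{document}
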